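# Virtual Cluster Embedding Without Trying Every Switch Position

Claude

*Autonomous unpublished manuscript*

## Abstract

The online virtual cluster embedding algorithms in Fattohi's thesis rely on an oracle that returns a cheapest embedding of the current request. The oracle solves one minimum-cost flow problem for each of the $n$ possible positions of the logical switch. We ask whether this enumeration can be avoided when every virtual machine must be placed and no capacity may be exceeded.

We consider undirected substrates of size $m$ with polynomially bounded integer data. For every fixed integer $k\ge1$ and every fixed $\varepsilon>0$, we find a valid embedding within a factor $2^k-1+\varepsilon$ of the optimum, if one exists, in expected time $n^{1/k}m^{1+o(1)}$. The number of virtual machines may grow with the substrate. We also estimate the costs of all $n$ positions within a constant factor, with high probability, in expected time $n^{2/k}m^{1+o(1)}$. The main tool is an approximate version of the isolating cuts lemma for minimum-cost flows. Under the Hitting Set Conjecture, the exact optimum requires essentially quadratic time, and so does deciding feasibility on directed substrates.

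## 1 Introduction

A cloud tenant who needs predictable performance has to reserve bandwidth along with servers. In the virtual cluster model [4], the tenant asks for $N$ identical virtual machines (VMs), each joined to a common logical switch by a link of guaranteed bandwidth. The provider decides where the VMs, the links and the switch go.

Fattohi [10] compares four online algorithms for admitting such requests. All four obtain their embeddings from the VC-ACE algorithm [17]. Once the switch is placed, a cheapest embedding is a minimum-cost flow, and VC-ACE computes this flow for every substrate node. The implementation section of [10] identifies these computations as the bottleneck. It speeds up each of them and distributes them over several threads, but their number remains $n$. Even with an almost-linear flow algorithm, one request takes quadratic time on a sparse substrate.

Two natural shortcuts fail. Sampling a few positions may miss the only good one. Estimating each position on a relaxed instance may be misleading, as the following example shows. A server has $N-1$ slots of cost zero and is attached to the network by one very expensive link. If one VM may be dropped, or the server may be slightly overloaded, this position costs nothing. Its true cost can be arbitrarily large.

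This paper studies three questions.

1. Can a valid embedding of nearly minimum cost be found with far fewer than $n$ flow computations?
2. Can the costs of all switch positions be estimated in comparable time?
3. Is approximation necessary?

We assume throughout that the data are polynomially bounded integers and that $k$ and $\varepsilon$ are fixed.

On undirected substrates, the answer to the first question is yes. Theorem 6 gives a factor $2^k-1+\varepsilon$, and its expected work is that of $O(n^{1/k}\log^4 n)$ flow computations on the substrate. For instance, a factor $3+\varepsilon$ takes time $\sqrt n\,m^{1+o(1)}$. For every fixed $\eta>0$, a constant factor takes time $O(m^{1+\eta})$. Randomness affects only the running time. To our knowledge, the best earlier bound for any constant factor with valid embeddings and general $N$ was $n\,m^{1+o(1)}$.

Theorem 7 answers the second question on undirected substrates, with high probability and with the larger factor $2^{k^2+1}$. Theorem 9 answers the third: under the Hitting Set Conjecture, no exact algorithm is truly subquadratic. As an application, the GVOP algorithm [9, 10] can process each request in expected time $O(m^{1+\eta})$ and still have a constant competitive ratio with logarithmic capacity violation (Corollary 8).

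The approach is to rule out positions with dual solutions. If an expensive position has a dual certificate with small support, many such certificates can be found simultaneously. Otherwise, a slice of its certificate rules out many other positions as well.

Section 2 gives the model, Section 3 the background on flows and duality, and Section 4 the related work. Section 5 contains the algorithms and proofs. Sections 6 and 7 list open problems and conclude.

## 2 Model

### 2.1 Virtual Cluster

A request is a triple $(N,B,C)$ of positive integers. It describes a star whose $N$ leaves are VMs of $C$ compute units each. Every edge of the star needs bandwidth $B$. The center is the logical switch, which uses no resources.

### 2.2 Substrate Network

The substrate is an undirected graph $(V_S,E_S)$. Each node or edge $y$ has a capacity $\mathtt{cap}(y)$ and a cost per unit $\mathtt{cost}(y)$, both non-negative integers. Let $n=|V_S|\ge2$ and $m=|V_S|+|E_S|$. All numbers in the request and the substrate are at most $n^{O(1)}$.

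### 2.3 Virtual Cluster Embedding

An embedding maps the switch and the VMs to substrate nodes, and each virtual link to a possibly empty path between the images of its ends. The load of a node is $C$ times the number of VMs on it. The load of an edge is $B$ times the number of paths through it.

An embedding is *valid* if no load exceeds the corresponding capacity. Its cost is the sum of load times unit cost over all nodes and edges. The virtual cluster embedding (VCE) problem asks for a valid embedding of minimum cost.

## 3 Background

### 3.1 Embeddings as Flows

As in [17], we pass to a flow network. The undirected network $H$ has vertex set $V_S\cup\{t\}$. Its edges $e$ have capacities $u_e$ and costs $c_e$ as follows.

- Each substrate edge $e$ has capacity $\lfloor\mathtt{cap}(e)/B\rfloor$ and cost $B\cdot\mathtt{cost}(e)$.
- Each node $v$ has an edge to $t$ of capacity $\lfloor\mathtt{cap}(v)/C\rfloor$ and cost $C\cdot\mathtt{cost}(v)$.
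- Each node $v$ has a second, *artificial* edge to $t$ of capacity $N$ and cost $M$.

Let $\Lambda$ be one plus the sum of $u_ec_e$ over the non-artificial edges, so that every valid embedding costs less than $\Lambda$. We set $M=\lceil\rho\Lambda\rceil$, where $\rho\ge 1$ is the approximation factor sought.

An edge is treated as two opposite arcs with its capacity and cost. For a vertex set $Z\ni t$ and a vertex $x\notin Z$, let $\mu(x,Z)$ be the minimum cost of a flow of value $N$ from $x$ into $Z$. Write $\mu(x)=\mu(x,\{t\})$.

An acyclic integral flow from $x$ to $t$ that avoids the artificial edges decomposes into the $N$ paths of a valid embedding of equal cost. Conversely, every valid embedding gives a flow of equal cost. Hence $\mu(x)$ is the optimal cost with the switch at $x$ if this position admits a valid embedding. Otherwise $M\le\mu(x)\le NM$.

We output an embedding as its acyclic flow, which specifies all loads. Cycles can be removed from a flow in time $O(m\log n)$ [18].

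A *flow computation* returns an optimal integral flow and an optimal dual solution of a minimum-cost flow problem. On an instance of size $s$ with integers bounded by $n^{O(1)}$, the flow can be found in time $s^{1+o(1)}\log^{O(1)}n$ [7, 8]. The dual solution consists of distances in the residual network, which can be found in near-linear expected time [5].

### 3.2 Linear Programming and Duality

For a real function $\pi$ on the vertices of $H$, let

$$F(\pi)=\sum_{e=\{a,b\}}u_e\,\bigl(|\pi(a)-\pi(b)|-c_e\bigr)_+ ,$$

where $s_+=\max(s,0)$. Truncating $\pi$ to an interval does not increase $F$.

A *potential* is a non-negative function $\pi$ with $\pi(t)=0$. Its *support* is the set where it is positive, and its *peak* is the set where it is maximal. Its *value* is

$$D(\pi)=N\max\pi-F(\pi).$$

**Lemma 1.**

(a) $\mu(x,Z)$ is the largest value of a potential that vanishes on $Z$ and has $x$ in its peak. In particular, $\mu(w)\ge D(\pi)$ for every potential $\pi$ and every $w\in V_S$ in its peak.

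(b) If $\pi$ is a potential and $0\le h\le\max\pi$, then $D(\pi)\le D(\min(\pi,h))+D((\pi-h)_+)$.

(c) For all functions $\varphi,\psi$, we have $F(\min(\varphi,\psi))+F(\max(\varphi,\psi))\le F(\varphi)+F(\psi)$.

*Proof.* (a) The dual of the flow problem maximizes $N\pi(x)-F(\pi)$ over the functions that vanish on $Z$. The optimum is non-negative, so an optimal solution has $\pi(x)\ge0$. Truncate it to $[0,\pi(x)]$.

(b) The maxima of the two slices add up to $\max\pi$. On each edge, their absolute differences $r$ and $s$ add up to that of $\pi$. The claim follows from $(r+s-c)_+\ge(r-c)_++(s-c)_+$, which holds for $r,s,c\ge0$.

(c) On each edge, the differences of the minimum and of the maximum lie between those of $\varphi$ and $\psi$ and have the same sum. The function $s\mapsto(|s|-c)_+$ is convex. ∎

### 3.3 Successive Shortest Paths

The successive shortest path algorithm appears only in our analysis. Fix $x$ and $Z$, and contract $Z$ to a vertex $z$. Start with the zero flow $f_0$. For $i=1,\dots,N$, let $d_i(w)$ be the distance from $x$ to $w$ in the residual network of $f_{i-1}$. Let $P_i$ be a shortest simple path from $x$ to $z$ in that network, and let $p_i=d_i(z)$ be its cost. The flow $f_i$ arises by sending one unit along $P_i$.

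We use the following standard facts [3]. The flow $f_i$ is a cheapest flow of value $i$, and its residual network has no negative cycle. The distances satisfy $0\le d_1\le d_2\le\cdots$ pointwise. Consequently

$$\mu(x,Z)=p_1+\dots+p_N. \tag{1}$$

Each $p_i$ is an integer. It is at most $M$, because the artificial edge at $x$ is not saturated by $f_{i-1}$.

## 4 Related Work

Rost, Fuerst and Schmid [17] proved that the VCE problem is solvable in polynomial time. With the flow algorithms of [7, 8], their method takes time $n\,m^{1+o(1)}$. Even, Medina, Schaffrath and Schmid [9] showed how to turn an exact or approximate embedding oracle into an online admission algorithm. Fattohi [10] applied their framework to virtual clusters.

With unit capacities, computing all values $\mu(v)$ is the single-source problem for $N$ edge-disjoint paths of minimum total cost. Suurballe and Tarjan [19] solve it exactly in near-linear time for $N=2$. For larger $N$, Bilò et al. [6] give an exact algorithm with running time $O(Nn^2(N+\log n))$. Both results hold in directed graphs.

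Fast algorithms are known when only capacities or only costs matter. The feasible switch positions can be read from a Gomory–Hu tree, which can be built in almost-linear time [1]. With unlimited bandwidth, one free slot per node and $N=n$, the VCE problem asks for the median of the graph. The median has a near-linear $(1+\varepsilon)$-approximation [13, 20], and computing it exactly in truly subquadratic time would refute the Hitting Set Conjecture [2]. Our lower bound is modelled on the reductions in [2].

Low-step flow emulators [12] handle costs and capacities together, but they approximate the congestion too. As the example in Section 1 shows, such a guarantee does not bound the cost of a valid embedding.

The closest techniques are the isolating cuts lemma and the cut threshold algorithm of Li and Panigrahi [14, 15]. The lemma was found independently by Abboud, Krauthgamer and Trabelsi [11]. From these works we take the separation of terminals by binary labels and the loop that samples and deletes candidates. Their analysis uses that minimal isolating cuts are disjoint and that minimal cuts to a fixed sink do not cross. The supports of optimal potentials have neither property, and Lemmas 2, 3 and 5 replace these arguments. The path swap in Lemma 2 is a form of the exchange property of network flows [16]. The sampling rates $n^{-j/k}$ follow Thorup and Zwick [21].

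## 5 Theory

Fix an integer $k\ge1$ and a constant $\delta\in(0,1]$. Put

$$\sigma=2+2\delta,\qquad \gamma=1+\sigma+\dots+\sigma^{k-1},\qquad q=\lceil n^{1/k}\rceil .$$

Note that $\gamma$ tends to $2^k-1$ as $\delta$ tends to $0$.

Let $\Theta$ be the set of numbers $\lceil(1+\delta)^i\rceil$ with $i\ge0$ and $(1+\delta)^i\le M$. For every integer $p\in[1,M]$ there is a $\theta\in\Theta$ with $\theta\le p\le(1+\delta)\theta$. Let $L=|\Theta|=O(\log n)$.

### 5.1 Isolating Potentials

Let $R\subseteq V_S$ be non-empty. For $x\in R$, put $Z_x=(R\setminus\{x\})\cup\{t\}$. We want a nearly optimal potential for every $\mu(x,Z_x)$, at a total expense that does not grow with $|R|$. To this end, each $x$ is confined to a region, and the regions overlap little.

Let $A$ and $A'$ be disjoint non-empty vertex sets, and let $\theta>0$. An *$(A,A',\theta)$-separator* minimizes $F$ among the functions with values in $[0,\theta]$ that equal $\theta$ on $A$ and $0$ on $A'$. After $A$ and $A'$ are contracted, this minimization is the dual of

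$$\text{maximize }\ \theta\cdot\mathrm{value}(f)-\mathrm{cost}(f)\ \text{ over all flows } f \text{ from } A \text{ to } A'. \tag{2}$$

The restriction to $[0,\theta]$ loses nothing, by truncation. Problem (2) is a minimum-cost circulation problem with a return arc of cost $-\theta$, so one flow computation gives a separator. Since $H$ is undirected, $\theta-\Pi$ is an $(A',A,\theta)$-separator whenever $\Pi$ is an $(A,A',\theta)$-separator.

> **Algorithm 1: Isolate$(R)$**
>
> 1. Label the vertices of $R\cup\{t\}$ with the numbers $0,\dots,|R|$, written with $\lceil\log_2(|R|+1)\rceil$ bits.
> 2. For each bit position $r$ and each $\theta\in\Theta$, compute an $(A_r,A'_r,\theta)$-separator $\Pi_{r,\theta}$. Here $A_r$ and $A_r'$ are the labelled vertices whose $r$-th bit is $1$ and $0$, respectively.
> 3. The $\theta$-signature of a vertex $w$ has $r$-th bit $1$ if $\Pi_{r,\theta}(w)>\theta/2$, and $0$ if $\Pi_{r,\theta}(w)<\theta/2$. It is undefined if equality holds for some $r$.
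> 4. For $x\in R$, let $W_x$ be the set of vertices whose $\theta$-signature is the label of $x$ for at least one $\theta\in\Theta$. Let $Y_x$ be its complement in $H$.
> 5. For $x\in R$, contract $Y_x$ and compute an optimal potential $\pi_x$ for $\mu(x,Y_x)$.

Every signature of a labelled vertex is its own label. Thus $x\in W_x$ and $Z_x\subseteq Y_x$, and step 5 is well defined.

#### Theorems and Proofs

The next two lemmas use the notation of Section 3.3 for fixed $x$ and $Z$. The first bounds the cost of reaching a larger set $Y$ by the distances seen while routing to $Z$. Write $d_i(Y)=\min_{y\in Y}d_i(y)$.

**Lemma 2.** If $Z\subseteq Y$ and $x\notin Y$, then $\mu(x,Y)\ge\sum_{i=1}^N d_i(Y)$.

*Proof.* We work with $Z$ contracted to $z\in Y$. Consider the flows that send $N$ units from $x$, deliver non-negative amounts at the vertices of $Y$, and are conserved elsewhere. Let $\mu_i$ be the least cost of such a flow that delivers at least $i$ units at $z$. Then $\mu_0=\mu(x,Y)$ and $\mu_N=\mu(x,Z)$. We show that

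$$\mu_i\le\mu_{i-1}+p_i-d_i(Y)\qquad(1\le i\le N). \tag{3}$$

Summing (3) over $i$ and using (1) proves the lemma.

Take an integral flow that attains $\mu_{i-1}$. Its difference from $f_{i-1}$ is a feasible flow in the residual network of $f_{i-1}$. The difference decomposes into cycles and $N-i+1\ge1$ unit paths from $x$ to $Y$. The cycles have non-negative cost, so we discard them. The sum $g$ of the paths satisfies $\mathrm{cost}(f_{i-1})+\mathrm{cost}(g)\le\mu_{i-1}$.

Let $w$ be the last vertex of $P_i$ that lies on one of these paths. It exists because $x$ lies on all of them. Let $Q$ be such a path through $w$, and let $y\in Y$ be its end. In $g$, replace the suffix $Q[w,y]$ by $P_i[w,z]$.

No arc of $P_i[w,z]$ is used by $g$, because its head lies on none of the paths. The new flow is therefore feasible in the residual network. Together with $f_{i-1}$, it delivers at least $i$ units at $z$. Hence

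$$\begin{aligned}\mu_i&\le\mu_{i-1}+\mathrm{cost}(P_i[w,z])-\mathrm{cost}(Q[w,y])\\&=\mu_{i-1}+p_i-\bigl(\mathrm{cost}(P_i[x,w])+\mathrm{cost}(Q[w,y])\bigr).\end{aligned}$$

The bracket is the cost of a residual walk from $x$ to $y$. As there is no negative cycle, it is at least $d_i(Y)$. This proves (3). ∎

The second lemma shows that a separator is high near $x$, even when it was computed for many sources together.

**Lemma 3.** Let $x\in A$, $A'\subseteq Z$, $1\le i\le N$ and $0<\theta\le p_i$. Every $(A,A',\theta)$-separator $\Pi$ satisfies $\Pi(w)\ge\theta-d_i(w)$ for all $w\notin Z$.

*Proof.* Let $\varphi$ be an $(\{x\},Z,\theta)$-separator. The function $\max(\Pi,\varphi)$ equals $\theta$ on $A$ and $0$ on $A'$, so $F(\max(\Pi,\varphi))\ge F(\Pi)$. By Lemma 1(c), the function $\psi=\min(\Pi,\varphi)$ satisfies $F(\psi)\le F(\varphi)$. It equals $\theta$ at $x$ and $0$ on $Z$, so it is also an $(\{x\},Z,\theta)$-separator.

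Let $j\le i$ be the least index with $p_j\ge\theta$. The minimum cost of a flow from $x$ to $z$ is a convex function of the flow value, with successive slopes $p_1,p_2,\dots$. Hence $f_{j-1}$ is optimal in (2) for the pair $(\{x\},Z)$.

By complementary slackness, $\psi(a)-\psi(b)$ is at most the cost of $(a,b)$ for every arc $(a,b)$ in the residual network of $f_{j-1}$. Summing along a shortest path gives $\theta-\psi(w)\le d_j(w)\le d_i(w)$. The claim follows from $\Pi\ge\psi$. ∎

**Theorem 4.** For each $x\in R$, Algorithm 1 returns a potential $\pi_x$ that has $x$ in its peak and satisfies

$$D(\pi_x)\ge\mu(x,Z_x)/\sigma .$$

Each vertex lies in the support of at most $L$ of these potentials. The flow computations have size $O(m)$ each and total size $O(mL\log n)$. The remaining work is $O(mL\log n)$.

**Proof of the value bound:** Apply Section 3.3 to $x$ and $Z_x$. We claim that $d_i(Y_x)\ge p_i/\sigma$ for every $i$. This is clear if $p_i=0$. Otherwise choose $\theta\in\Theta$ with $\theta\le p_i\le(1+\delta)\theta$.

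Let $w\notin Z_x$ satisfy $d_i(w)<\theta/2$. For each position $r$, apply Lemma 3 to whichever of $\Pi_{r,\theta}$ and $\theta-\Pi_{r,\theta}$ equals $\theta$ at $x$. That function exceeds $\theta/2$ at $w$. The $\theta$-signature of $w$ is therefore the label of $x$, and $w\in W_x$.

The contracted vertex $z$ has distance $p_i\ge\theta$. It follows that $d_i(Y_x)\ge\theta/2\ge p_i/\sigma$. Lemma 2 and (1) now give

$$D(\pi_x)=\mu(x,Y_x)\ge\frac{p_1+\dots+p_N}{\sigma}=\frac{\mu(x,Z_x)}{\sigma}.\qquad∎$$

**Proof of the overlap and size bounds:** A vertex has at most one signature for each $\theta$, so it lies in at most $L$ regions. The support of $\pi_x$ is contained in $W_x$.

Step 2 solves $O(L\log n)$ instances of size $O(m)$. The instance for $x$ in step 5 consists of the edges incident to $W_x$. Each edge occurs in at most $2L$ of these instances. ∎

### 5.2 Eliminating Switch Positions

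We maintain a set $U$ of candidate positions. By Lemma 1(a), a potential of value at least $\tau$ proves that $\mu\ge\tau$ on its whole peak. Cutting off the top of a potential enlarges the peak but may lower the value. The following procedure tries $k$ peak sizes. It takes a non-empty set $U$ and a threshold $\tau>0$.

> **Algorithm 2: Eliminate$(U,\tau)$**
>
> 1. For $j=1,\dots,k-1$, put each vertex of $U$ into $R_j$ independently with probability $q^{-j}$. If $R_j\neq\emptyset$, obtain potentials $\pi_{j,x}$ for $x\in R_j$ from Isolate$(R_j)$.
> 2. Let $R_k=\{x\}$ for a uniformly random $x\in U$. Compute an optimal potential $\pi_{k,x}$ for $\mu(x)$.
> 3. For each $j\le k$ and $x\in R_j$, let $h$ be the $q^{j-1}$-th largest entry of $\pi_{j,x}$ on $U$, counting repetitions. Put $h=0$ if $|U|<q^{j-1}$. If $D(\min(\pi_{j,x},h))\ge\tau$, mark all $w\in U$ with $\pi_{j,x}(w)\ge h$.
> 4. Delete the marked vertices from $U$.

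Step 3 only has to inspect the support of each potential and the edges incident to it. One call therefore consists of flow computations of total size $O(kmL\log n)$ and other work of the same order. Put $\kappa=3kqL$.

**Lemma 5.** Every vertex $w$ deleted by Algorithm 2 satisfies $\mu(w)\ge\tau$. The expected number of deleted vertices is at least

$$\frac{|\{v\in U:\mu(v)\ge\gamma\tau\}|}{\kappa}.$$

*Proof.* A marked vertex lies in the peak of a potential of value at least $\tau$. The first statement follows from Lemma 1(a).

For $v\in U$ and $j\ge0$, let $a_j(v)$ be the largest value of a potential that has $v$ in its peak and fewer than $q^j$ vertices of $U$ in its support. The zero potential qualifies. The maximum is attained by Lemma 1(a), since there are finitely many supports. Note that $a_0(v)=0$.

Let $\beta_0=0$ and $\beta_j=\sigma(\beta_{j-1}+1)$, so that $\gamma=\beta_{k-1}+1$. To each $v\in U$ with $\mu(v)\ge\gamma\tau$ we assign a *level*. It is the least $j\in\{1,\dots,k-1\}$ with $a_j(v)\ge\beta_j\tau$, or $k$ if there is no such $j$. A vertex of level $j$ satisfies

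$$a_{j-1}(v)\le\beta_{j-1}\tau. \tag{4}$$

Call it *successful* if $v\in R_j$ and $D(\pi_{j,v})\ge(\beta_{j-1}+1)\tau$. Let $n_j$ be the number of vertices of level $j$.

*A successful vertex causes many deletions.* Let $v$ be successful and of level $j$, and let $h$ be as in step 3. The upper slice $(\pi_{j,v}-h)_+$ has $v$ in its peak and fewer than $q^{j-1}$ vertices of $U$ in its support. By (4), its value is at most $\beta_{j-1}\tau$.

By Lemma 1(b), the lower slice then has value at least $\tau$. In particular $h>0$. So step 3 marks at least $q^{j-1}$ vertices, all in the support of $\pi_{j,v}$.

*Levels $j<k$.* Let $v$ have level $j$, and fix a potential that attains $a_j(v)$. Its value is positive, so its support contains $v$. With probability at least

$$q^{-j}(1-q^{-j})^{q^j-1}\ge q^{-j}/3,$$

the set $R_j$ meets this support exactly in $v$. The potential then vanishes on $Z_v=(R_j\setminus\{v\})\cup\{t\}$, and so $\mu(v,Z_v)\ge\beta_j\tau$. By Theorem 4, $v$ is successful.

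Each vertex lies in at most $L$ of the supports returned for $R_j$. The expected number of marked vertices is therefore at least

$$n_j\cdot\frac{q^{-j}}{3}\cdot\frac{q^{j-1}}{L}=\frac{n_j}{3qL}.$$

*Level $k$.* With probability $n_k/|U|\ge n_k/q^k$, the vertex drawn in step 2 has level $k$. Its potential has value at least $\gamma\tau$, so it is successful. The expected number of marked vertices is at least $n_k/q$.

Some level contains at least a $1/k$ fraction of the vertices $v\in U$ with $\mu(v)\ge\gamma\tau$. The bound for that level proves the lemma. ∎

### 5.3 The Embedding Algorithm

> **Algorithm 3: Embed**
>
> 1. Set $U=V_S$ and $\mathit{best}=\infty$.
> 2. While $U\ne\emptyset$:
>    - Draw $x\in U$ uniformly and compute a flow that attains $\mu(x)$.
>    - If $\mu(x)<\mathit{best}$, store this flow and set $\mathit{best}=\mu(x)$.
>    - If $\mathit{best}=0$, leave the loop. Otherwise call Eliminate$(U,\mathit{best}/\gamma)$.
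> 3. If $\mathit{best}<M$, return the stored flow with its cycles removed. Otherwise report that there is no valid embedding.

**Theorem 6.** Fix an integer $k\ge1$ and $\varepsilon>0$. On an undirected substrate with polynomially bounded integer data, Algorithm 3 returns a valid embedding of cost at most $2^k-1+\varepsilon$ times the optimum, or correctly reports that none exists. Its flow computations have size $O(m)$ each and expected total size $O(n^{1/k}m\log^4n)$. Its expected running time is $n^{1/k}m^{1+o(1)}$.

Here the algorithm is run with $\rho=2^k-1+\varepsilon$ and with $\delta$ so small that $\gamma\le\rho$.

**Proof of the approximation ratio:** If the loop ends with $\mathit{best}=0$, the stored flow is optimal. Otherwise every $v\in V_S$ has been deleted. Since $\mathit{best}$ never increases, Lemma 5 shows that its final value satisfies $\mu(v)\ge\mathit{best}/\gamma$ for all $v$. Thus $\mathit{best}\le\rho\min_v\mu(v)$. ∎

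**Proof of validity:** If a valid embedding exists, then $\min_v\mu(v)$ is the optimal cost and is less than $\Lambda$. Hence $\mathit{best}<M$, and the stored integral flow uses no artificial edge. If no valid embedding exists, then $\mu(v)\ge M$ for all $v$, and the report is correct. ∎

**Proof of the running time:** For a uniform $x\in U$, the expected number of $v\in U$ with $\mu(v)\ge\mu(x)$ is at least $|U|/2$. These vertices satisfy $\mu(v)\ge\mathit{best}$. By Lemma 5, an iteration deletes at least $|U|/(2\kappa)$ vertices in expectation, where leaving the loop counts as deleting all of $U$.

The probability of more than $r$ iterations is therefore at most $n(1-1/(2\kappa))^r$. The expected number of iterations is $O(\kappa\log n)$. Multiplying by the size $O(kmL\log n)$ of one iteration gives $O(k^2L^2qm\log^2n)$, which is the stated bound. The time bound follows from Section 3.1. ∎

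### 5.4 The Costs of All Positions

Algorithm 3 makes progress because a constant fraction of the candidates is expensive. To estimate every $\mu(v)$, we must also find a few expensive positions among many cheaper ones. We do this by raising the threshold in stages.

**Theorem 7.** Fix an integer $k\ge1$. On an undirected substrate with polynomially bounded integer data, there is a randomized algorithm with expected running time $n^{2/k}m^{1+o(1)}$ that does the following with high probability. It determines all switch positions that admit a valid embedding, and for each of them it estimates the optimal cost within a factor $2^{k^2+1}$.

*Proof.* Let $\rho=2^{k^2+1}$, and choose $\delta$ so that $\gamma\le2^k$.

For a threshold $T>0$, start with $U=V_S$ and run stages $i=0,\dots,k-1$. Stage $i$ calls Eliminate$(U,\gamma^iT)$ a total of $r=\lceil c\,q\kappa\ln n\rceil$ times, where $c$ is a large constant. We stop early if $U$ becomes empty. By Lemma 5, no vertex with $\mu(v)<T$ is ever deleted.

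Let $X_i=\{v\in U:\mu(v)\ge\gamma^iT\}$. This set shrinks with $U$, and initially $|X_0|\le q^k$. Suppose that $|X_i|\le q^{k-i}$ when stage $i$ begins. We show that $|X_{i+1}|<q^{k-i-1}$ when it ends, except with probability $n^{1-c}$.

Let $\xi=|X_i|$ while $|X_{i+1}|\ge q^{k-i-1}$, and let $\xi=0$ afterwards. As long as $\xi>0$, we have $|X_{i+1}|\ge|X_i|/q$. By Lemma 5, a call then deletes at least $|X_i|/(q\kappa)$ vertices in expectation, and all deleted vertices belong to $X_i$. After $r$ calls,

$$\mathbb E[\xi]\le n\left(1-\frac1{q\kappa}\right)^r\le n^{1-c}.$$

Since $\xi$ is a non-negative integer, the claim follows.

By induction, $X_k$ is empty at the end with high probability. Every surviving vertex then satisfies $\mu(v)<\gamma^kT$.

Run this procedure for $T=2^s\gamma^{-k}$ with $s=0,1,2,\dots$, up to the first $T>NM$. There are $O(\log n)$ runs, and every vertex survives the last one. For a vertex $v$, take the least $s$ for which it survives.

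- If $s=0$, then $\mu(v)<1$, so $\mu(v)=0$. Set $\tilde\mu(v)=0$.
- If $s\ge1$, then $2^{s-1}\gamma^{-k}\le\mu(v)<2^s$. Set $\tilde\mu(v)=2^s$.

In both cases $\mu(v)\le\tilde\mu(v)\le\rho\,\mu(v)$. By the choice of $M$, position $v$ admits a valid embedding exactly when $\tilde\mu(v)<M$. There are $O(q^2\log^3n)$ calls in total, which gives the time bound. ∎

**Remark 1.** Take $B=C=1$, give one node capacity $N$ and cost $0$, and give all other nodes capacity $0$. Theorem 7 then approximates the minimum cost of a flow of value exactly $N$ between that node and every other node of an arbitrary undirected network. This is an approximate undirected counterpart of the Suurballe–Tarjan theorem for general $N$.

### 5.5 The GVOP Algorithm

In the online problem, requests arrive one at a time. Each has a benefit $b\in[1,\alpha]$ and must be rejected or embedded permanently. An algorithm is $(c_1,c_2)$-competitive if it earns at least $1/c_1$ of the best offline profit within the capacities, and no total load exceeds $c_2$ times its capacity. Let $K$ be the sum of all capacities.

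GVOP [9] keeps a price $\lambda(y)$ for every node and edge $y$, initially $0$. The price of an embedding with loads $l(y)$ is $\sum_y l(y)\lambda(y)$. Let $\bar l=\sum_y l(y)$. If the embedding is accepted, each resource that it uses is updated by

$$\lambda(y)\leftarrow\lambda(y)\,2^{l(y)/\mathtt{cap}(y)}+\frac{2^{l(y)/\mathtt{cap}(y)}-1}{\bar l}.$$

We change only the oracle and the acceptance test. We run Algorithm 3 with $\varepsilon=1$, the original capacities, and $\mathtt{cost}(y)=\lfloor K\lambda(y)\rfloor$. The request is accepted if the result is a valid embedding of cost at most $2^kKb$.

**Corollary 8.** Fix $k$. Let the substrate be undirected, and let the capacities, the demands and $\alpha$ be polynomially bounded. The modified algorithm is $\bigl(2^k+3,\ \log_2(1+K(2^{k+1}\alpha+3))\bigr)$-competitive. With unit-cost arithmetic on prices, its expected time per request is $n^{1/k}m^{1+o(1)}$.

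*Proof.* We follow the analysis of [9]. If a request is rejected, each of its valid embeddings has cost above $Kb$, and hence price above $b$. Prices never fall. The rejected requests in an offline solution therefore have total benefit at most the final value of $\Phi=\sum_y\mathtt{cap}(y)\lambda(y)$.

An accepted embedding has $1\le\bar l\le K$, so its price is at most $2^kb+1$. Since $2^s-1\le s$ on $[0,1]$, accepting it raises $\Phi$ by at most its price plus $1$. This is at most $(2^k+2)b$. Adding the benefit of the accepted requests gives the ratio $2^k+3$.

A resource used by an accepted embedding has price at most $2^k\alpha+1$ before the update and at most $2^{k+1}\alpha+3$ after it. In particular, the costs passed to Algorithm 3 stay polynomially bounded.

By induction, a resource whose total load is $s$ times its capacity has price at least $(2^s-1)/K$. Comparing the two bounds on the price gives the bound on the violation. ∎

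**Remark 2.** We state no such corollary for the COVCE algorithm, because the logarithmic ratio claimed for it in [10] fails even with an exact oracle. Take one node of capacity $1$ and two requests $(1,1,1)$ with benefits $1$ and $\alpha$. COVCE accepts only the first, so its ratio is $\alpha$. None of our results depend on that claim.

### 5.6 Lower Bounds

In the Hitting Set problem, we are given two lists $\mathcal S$ and $\mathcal T$, each consisting of $s$ subsets of a universe $I$ of size $c\log s$. The question is whether some $S\in\mathcal S$ meets every $T\in\mathcal T$. The Hitting Set Conjecture [2] states that there is no $\eta>0$ such that this can be decided in time $O(s^{2-\eta})$ for every constant $c$. We take the conjecture to cover randomized algorithms.

**Theorem 9.** Assume the Hitting Set Conjecture, and let $\eta>0$.

(a) The optimal cost of the VCE problem cannot be computed in time $O(m^{2-\eta})$, even if $B=C=1$ and all unit costs are $0$ or $1$.

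(b) Suppose that the substrate is directed and that virtual links must follow directed paths from the switch to the VMs. Then the existence of a valid embedding cannot be decided in time $O(m^{2-\eta})$.

*Proof.* Let $s\ge2$ and consider the request $(N,B,C)=(2s+1,1,1)$. The substrate has the following nodes:

- a node of capacity $s+1$ and cost $1$ for each $S\in\mathcal S$;
- a node of capacity $0$ and cost $0$ for each element of $I$;
- a node of capacity $1$ and cost $0$ for each $T\in\mathcal T$.

Each set is joined to its elements by edges of capacity $N$ and cost $1$. The size is $m=O(s\log s)$. Each VM contributes the length of its path plus the cost of its host.

(a) If the switch is in $\mathcal T$, at most one VM contributes $0$ and the others contribute at least $2$. The total is at least $4s>3s+1$.

If the switch is in $I$, at most $s$ VMs contribute $1$ and the others at least $2$. The total is at least $3s+2$.

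Now let the switch be at $S\in\mathcal S$. At most $s+1$ VMs are on $S$, and they contribute $1$ each. Any other VM contributes at least $2$, and it can contribute exactly $2$ only on a node $T$ with $S\cap T\neq\emptyset$. A total of at most $3s+1$ is therefore attainable exactly when $S$ meets all $s$ sets of $\mathcal T$. Thus the optimal cost decides the Hitting Set instance.

(b) Direct the edges from $\mathcal S$ to $I$ and from $I$ to $\mathcal T$. A switch outside $\mathcal S$ reaches at most $s$ slots. A switch at $S$ reaches its own $s+1$ slots and one slot for each $T$ that $S$ meets. A valid embedding exists exactly when some $S$ meets every $T$. ∎

## 6 Future Work

The factor $2$ lost in Theorem 4 is paid again on every level of Lemma 5, which makes the ratio exponential in $k$. We do not know whether a ratio $O(k)$ is possible in the same time, or an absolute constant in almost-linear time. Theorem 9 also leaves open a truly subquadratic $(1+\varepsilon)$-approximation on undirected substrates.

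Our bounds are asymptotic, and the algorithms have not been evaluated experimentally. On substrates with a few hundred servers, such as those in [10], the logarithmic factors are likely to outweigh the saving. The slicing step could still be tested by itself as a pruning rule for VC-ACE, since it needs only the dual solutions of flows that are computed anyway.

## 7 Conclusion

On undirected substrates with polynomially bounded integer data, a good position for the logical switch can be found without evaluating every node. Flow computations of expected total size $O(n^{1/k}m\log^4n)$ give a $(2^k-1+\varepsilon)$-approximate embedding that places all VMs and respects all capacities. The same method estimates the costs of all positions and speeds up GVOP. Under the Hitting Set Conjecture, both the approximation and the restriction to undirected substrates are necessary for truly subquadratic time.
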